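# Degree and Dimension Decide Whether the Feature Shuffle Leaks Labels: Information Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Is shuffling feature vectors within each class the same as drawing them afresh? Lee et al. (2024) use this shuffle to remove the dependence between graph topology and features (A-X dependence). However, the shuffle is built from the test labels, and the graph may reveal where each vector came from. We show that the answer has a phase transition in their model CSBM-X, taken with Poisson degrees. With $n$ nodes and A-X dependence strength $\tau$, the critical degree is of order $n^{2/k}$ in fixed dimension $k$, and it is $(4/\tau^2)\log n$ in polynomially large dimension. Below it, shuffling and resampling differ by $o(n)$ nats, and the shuffle is worth no more than an arbitrarily small fraction of extra training labels. Above it, any nonzero class signal lets almost all test labels be decoded. This happens even when the original dataset supports barely more than guessing, and even when its measured feature homophily tends to zero.

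## 1 Introduction

Lee et al. (2024) found that graph neural networks (GNNs) become more accurate when features are permuted among nodes of the same class. They attribute the gain to reduced A-X dependence. In support, they introduce a measure, class-controlled feature homophily (CFH), and a random graph model, CSBM-X.

The shuffle looks like a well-controlled intervention. It preserves the graph, the labels, and the feature distribution of every class. It never moves a vector between the training and test sets.

However, it opens a channel that these controls do not address. Suppose that node $j$ now holds the vector of node $i$. If A-X dependence lets us recognize that this vector fits the neighborhood of $i$, we learn that $i$ and $j$ share a class. The shuffle may therefore turn A-X dependence into information about the test labels. This leads to two research questions.

- **RQ1.** What quantity certifies that a shuffle has not leaked labels?
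- **RQ2.** For which degrees and dimensions does the shuffle leak?

We answer RQ1 with the *residual dependence*, a mutual information that limits what any classifier can gain from shuffling instead of resampling. We answer RQ2 with two thresholds (Theorem 4.1). The low-dimensional one has no logarithmic gap, and the high-dimensional one has a sharp constant.

## 2 Preliminaries

**Notation.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^k$, $\varphi$ for its density, and $\Phi$ for the standard normal distribution function. Logarithms are natural. "With high probability" (whp) means with probability tending to one.

**CSBM-X.** The classes $Y_i\in\{\pm1\}$ are uniform and the class-controlled features are $x_i\sim\gamma$, all independent. The features are $X_i=Y_i\mu+x_i$. Put
$$K(u)=e^{-\tau\|u\|},\qquad Z(x)=\int K(x-z)\,\gamma(dz),\qquad w(x,z)=\frac{K(x-z)}{Z(x)}.$$
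Given $(x,Y)$, the numbers of directed edges $i\to j$, for $i\ne j$, are independent:
$$A_{ij}\sim\mathrm{Poi}(r_{ij}),\qquad r_{ij}=\frac dn(1+\theta Y_iY_j)\,w_{ij},\qquad w_{ij}=w(x_i,x_j).$$
Here $d$ controls the degree, $\theta$ the class-homophily, and $\tau$ the A-X dependence.

The kernel is that of Lee et al., with features centered at the population class means. We use Poisson degrees because their exact degrees $d^\pm$ force $AY=(d^+-d^-)Y$. That identity would hand an optimal classifier $n$ noiseless equations for the labels.

**Three datasets.** Each node joins the training set $T$ independently with probability $\rho$. Class and split divide the nodes into four *blocks*. A classifier sees $(A,T,Y_T)$ and one of three feature matrices.

- *Original:* $X$.
- *Shuffled:* $X'_j=X_{\pi(j)}$, where $\pi$ is a uniform permutation preserving each block. We write $x'_j=x_{\pi(j)}$.
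- *Resampled:* $X^\circ_j=Y_j\mu+x_j^\circ$, with fresh independent $x_j^\circ\sim\gamma$.

The resampled dataset is the ideal control. It has the same graph and no A-X dependence given the classes.

**Bayes error.** Let $\mathcal B_{\rm orig}$, $\mathcal B_{\rm shuf}$ and $\mathcal B_{\rm res}$ be the smallest error probabilities at a test node, over all classifiers that know the parameters. We display their dependence on $\rho$ when needed.

**Scaling.** We fix $\tau\ne0$, $\rho\in(0,1)$, $\|\mu\|\ge0$ and $\lambda\in\mathbb R$. We let $n,d\to\infty$ with $d\le n$ and $\theta=\lambda/\sqrt d$. This is the usual scale for a weak class signal (Deshpande et al., 2018).

## 3 Measure and Properties

This section addresses **RQ1**.

### 3.1 Measure Design

We define the **residual dependence** as
$$R=I(A;X'\mid Y,T).$$
Given $(Y,T)$, the matrices $X'$ and $X^\circ$ have the same law. Hence $R$ is exactly the Kullback–Leibler (KL) divergence of the law of $(A,Y,T,X')$ from that of $(A,Y,T,X^\circ)$.

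### 3.2 Measure Interpretation

**Lemma 3.1 (Coupling).** *The matrices $X'$ and $X^\circ$ can be coupled over the same $(A,Y,T)$ so that $\mathbb E\|X'-X^\circ\|_F^2\le2R$.*

**Lemma 3.2 (No leak).** *If $R=o(n)$, then for every fixed $\varepsilon\in(0,1-\rho)$,*
$$\mathcal B_{\rm shuf}(\rho)\ge\mathcal B_{\rm res}(\rho+\varepsilon)-o(1).$$

To bound $R$, partition $\mathbb R^k$ into countably many cells, and let $c_i$ be the cell of $x_i$. Let $\mathcal C=(c,Y,T)$, and let $\Gamma$ be the group of node permutations preserving $\mathcal C$. Choose reference rates $q_{ij}>0$ that depend only on $\mathcal C$. Let $L_\sigma$ be the likelihood of $A$ under the features $(x_{\sigma(i)})_i$, divided by its likelihood under independent $\mathrm{Poi}(q_{ij})$ entries. Put $\bar L=|\Gamma|^{-1}\sum_{\sigma\in\Gamma}L_\sigma$.

**Lemma 3.3 (Cell bound).**
$$R\le 8\sum_{\text{cells }D}\sqrt{n\gamma(D)}+\mathbb E\log\bar L,\qquad \mathbb E\log\bar L\le\mathbb E\log L_{\rm id}.$$

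Thus we may condition on the cell of every node and pay only for the entropy of a histogram. Appendix A contains the proofs.

## 4 Feature Shuffle in CSBM-X Graphs: Theory

This section addresses **RQ2**.

**Analysis setting.** We consider two regimes.

| Dimension | Below the threshold | Above the threshold |
|---|---|---|
| $k$ fixed | $d/n^{2/k}\to0$ | $d/n^{2/k}\to\infty$ |
| $k\ge n^\alpha$, with $\alpha>0$ fixed | $\limsup \tau^2d/\log n<4$ | $\liminf \tau^2d/\log n>4$ |

**Theorem 4.1.** *In either regime, the following hold.*

*(i) Below the threshold, $R=o(n)$. Consequently Lemma 3.2 applies and $\liminf\mathcal B_{\rm shuf}>0$. If $\lambda=0$, then $\mathcal B_{\rm shuf}\to\Phi(-\|\mu\|)$.*

*(ii) Above the threshold, if $\mu\ne0$ or $\lambda\ne0$, then $\mathcal B_{\rm shuf}\to0$.*

Some signal is necessary in (ii). If $\mu=0$ and $\lambda=0$, flipping all test labels leaves the law of the observations unchanged.

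*Proof sketch.* Heuristically, both thresholds lie where the graph carries $\log n$ nats about each feature vector. In fixed dimension, it locates $x_i$ to within $d^{-1/2}$, which is $(k/2)\log d$ nats. In high dimension, each edge carries $\tau^2/4$ nats.

For (i), we apply Lemma 3.3. In fixed dimension, the cells are cubes too small for the graph to resolve but large enough to hold many nodes. In high dimension, they are thin spherical shells, and we bound $\bar L$ according to the fixed points of $\sigma$.

For (ii), we estimate $\pi$ with $o(n)$ errors. The nodes $\pi(i),\pi^2(i),\dots$ are nearly independent samples from the block of $i$. Averaging a weak class score along them removes its noise. $\square$

To interpret the theorem, we need the errors without the shuffle.

**Proposition 4.2.**

*(i) $\liminf\mathcal B_{\rm res}>0$.*

*(ii) If $\mu=0$ or $d=O(k)$, then $\liminf\mathcal B_{\rm orig}>0$. If $\mu=0$, this limit inferior is at least $1/2-C|\lambda|$ for an absolute constant $C$.*

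*(iii) If $k$ is fixed and $\mu\neq0$, then $\mathcal B_{\rm orig}\to0$. A function of $X_i$ and $(AX)_i$ attains this.*

**Summary.** The results have three consequences.

1. *Pure noise can be made to reveal the labels.* Take $\mu=0$ and a small $\lambda\ne0$, above the threshold. The feature matrix is independent of the labels both before and after the shuffle. Yet the shuffle takes the Bayes error from nearly $1/2$ to zero.
2. *Small CFH does not rule out a leak.* For $k\ge n^\alpha$, all pairwise distances between class-controlled features are $(1+o(1))\sqrt{2k}$ whp, by Eq. (5) below. So the normalized CFH tends to zero on both sides of the threshold.
3. *A shuffle that does not leak can destroy information.* For fixed $k$ and $\mu\ne0$, below the threshold, it raises the Bayes error from zero to a positive level.

For dense graphs, $d\asymp n$, dimension one is below the threshold and every fixed $k\ge3$ is above it.

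## 5 Discussion

**Shuffling: the prior literature.** Lee et al. (2024, Theorem 4.3) analyze a sign classifier after one convolution, for dense graphs in dimension one. Zheng et al. (2024) explain the effect of the shuffle through another model of feature homophily. Vogelstein and Priebe (2011) show that class-independent vertex shuffling cannot lower the Bayes error of graph classification. Jethani et al. (2023) show that class-dependent feature attributions can leak labels. Gaffi et al. (2026) tie the cycles of a permutation to communities in a Bayesian matching model.

Closeness to independence after a random permutation has been studied for independent pairs (Bai and Hsing, 2005; Jiao et al., 2025) and for independent coordinates (Han and Niles-Weed, 2024).

**Matching: the prior literature.** The noise scale $n^{-1/k}$ for matching point clouds is due to Kunisky and Niles-Weed (2022) and Wang et al. (2022). Wee et al. (2026) prove an all-or-nothing transition for high-dimensional point clouds. Huang et al. (2026) locate the threshold for matching two geometric graphs up to constants.

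We borrow three techniques: truncation over fixed-point sets (Wu et al., 2023), self-avoiding path counts (Massoulié, 2014), and revealing a few random labels (Montanari, 2008).

**The present work.** To our knowledge, no earlier work determines when a within-class shuffle leaks labels. Impossibility of matching does not by itself settle this, since the labels have only $n$ bits of entropy and the permutation has order $n\log n$. Theorem 4.1(i) therefore needs the likelihood to precision $e^{o(n)}$, with edges coupled through shared features. For experiments, the theorem favors drawing replacement features from outside the graph.

**Limitations and future works.** We do not treat the critical windows, dimensions with $1\ll k\le n^{o(1)}$, partial shuffles, or exact degrees. The fixed-dimensional decoder runs in polynomial time, given evaluations of fixed-dimensional integrals. The high-dimensional decoder is an exhaustive search. Both use the whole graph, and we do not claim that this leak causes the GNN gains reported by Lee et al.

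## References

- Bai, Z. and Hsing, T. The broken sample problem. *Probab. Theory Related Fields*, 2005.
- Deshpande, Y., Montanari, A., Mossel, E., and Sen, S. Contextual stochastic block models. *NeurIPS*, 2018.
- Gaffi, F., Josephs, N., and Lin, L. Exchangeable random permutations with an application to Bayesian graph matching. arXiv:2602.01993, 2026.
- Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- Huang, D., Jiao, A., Li, S., and Li, Z. Graph matching in random geometric graphs II: Information-theoretic limits. arXiv:2612.38487, 2026.
- Jethani, N., Saporta, A., and Ranganath, R. Don't be fooled: Label leakage in explanation methods and the importance of their quantitative evaluation. arXiv:2302.12893, 2023.
- Jiao, S., Wu, Y., and Xu, J. The broken sample problem revisited. arXiv:2503.14619, 2025.
- Kunisky, D. and Niles-Weed, J. Strong recovery of geometric planted matchings. *SODA*, 2022.
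- Lee, S. Y., Kim, S., Bu, F., Yoo, J., Tang, J., and Shin, K. Feature distribution on graph topology mediates the effect of graph convolution: Homophily perspective. *ICML*, 2024.
- Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- Vogelstein, J. T. and Priebe, C. E. Shuffled graph classification: Theory and connectome applications. arXiv:1112.5506, 2011.
- Wang, H., Wu, Y., Xu, J., and Yolou, I. Random graph matching in geometric models: The case of complete graphs. arXiv:2202.10662, 2022.
- Wee, T. L. H., Yang, K. Y., Fan, Z., and Mao, C. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026, 2026.
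- Wu, Y., Xu, J., and Yu, S. H. Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.*, 2023.
- Zheng, Y., Luan, S., and Chen, L. What is missing in homophily? Disentangling graph homophily for graph neural networks. arXiv:2406.18854, 2024.

## A Proofs

Constants $C$ may depend on the fixed parameters. We take $n$ large, so that $|\theta|\le1/2$.

Gaussian concentration states that $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2/2}$ under $\gamma$ for every 1-Lipschitz $f$. Apply it to $z\mapsto\|x-z\|$, and bound $Z(x)$ below by Jensen's inequality. This gives, for all $x$, $k$ and $p\ge1$,
$$\int w(x,z)\,\gamma(dz)=1,\qquad\int w(x,z)^p\,\gamma(dz)\le e^{p^2\tau^2/2}.\tag1$$
The function $\log Z$ is radial and $|\tau|$-Lipschitz. We also use
$$\mathrm{KL}\big(\mathrm{Poi}(r)\,\|\,\mathrm{Poi}(re^{-u})\big)=r(u-1+e^{-u})\le e^{|u|}ru^2.\tag2$$

### A.1 Proofs for the Measure

**Proof of Lemma 3.1.** Talagrand (1996) proved that $W_2^2(\nu,\mathcal N(m,I))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(m,I))$, where $W_2$ is the quadratic Wasserstein distance. Apply this to the law of $X'$ given $(A,Y,T)$, and average. $\square$

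**Proof of Lemma 3.2.** Use the coupling of Lemma 3.1, and write $O=(A,T,Y_T)$. Choose $\delta\to0$ with $R/\delta^2=o(n)$. Let $h_i=\mu\cdot X_i'+\delta\zeta_i$, with fresh standard normal $\zeta_i$.

*Two information bounds.* Comparing $\mathcal N(X'\mu,\delta^2I)$ with $\mathcal N(X^\circ\mu,\delta^2I)$ gives
$$I(Y;h\mid O,X^\circ)\le\frac{\mathbb E\|(X'-X^\circ)\mu\|^2}{2\delta^2}=o(n).$$

For $v\in\mathbb R^n$, define the distribution $Q_v(y)\propto\mathbb P(y\mid O)e^{y\cdot v}$. The posterior in the resampled dataset is $Q_{X^\circ\mu}$. The chain rule for KL divergence therefore gives
$$\mathbb E[-\log Q_{X'\mu}(Y)]\le H(Y\mid O,X')+R.$$
Also $H(Y\mid O,h)\le\mathbb E[-\log Q_h(Y)]$ and $|\log Q_v-\log Q_{v'}|\le2\|v-v'\|_1$. Hence
$$I(Y;X'\mid O,h)=H(Y\mid O,h)-H(Y\mid O,X')\le R+2\delta n=o(n).$$

*From information to error.* Give the nodes independent uniform marks in $[0,1]$. Let $\mathcal Y_{i,s}$ record the nodes other than $i$ with mark at most $s$, together with their labels. For an observation $W$, let $e(W,s)$ be the sum over $i$ of the Bayes error for $Y_i$ given $(O,W,\mathcal Y_{i,s})$. The chain rule, applied in the order of the marks, gives
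$$I(Y;W'\mid O,W)=\sum_i\int_0^1I(Y_i;W'\mid O,W,\mathcal Y_{i,s})\,ds.$$
By Pinsker's inequality, an additional observation with conditional information $I$ lowers a Bayes error by at most $\sqrt{I/2}$. Since $e((W,W'),s)\le e(W',s)$, Cauchy–Schwarz yields
$$\int_0^1\big(e(W,s)-e(W',s)\big)_+\,ds\le\sqrt{n\,I(Y;W'\mid O,W)/2}.$$
Applying this to $(X^\circ,h)$ and to $(h,X')$ gives $\int_0^\varepsilon(e(X^\circ,s)-e(X',s))\,ds\le o(n)$. For $s\le\varepsilon$,
$$e(X^\circ,s)\ge n(1-\rho)\mathcal B_{\rm res}(\rho+\varepsilon),\qquad e(X',s)\le n(1-\rho)\mathcal B_{\rm shuf}(\rho).$$
The lemma follows. $\square$

**Proof of Lemma 3.3.** Let $N$ record how many nodes of each block lie in each cell. It is a function of $(x',Y,T)$. Given $(x',Y,T)$, the permutation $\pi$ is still uniform. So $c$ is uniform among the assignments with histogram $N$, and $I(c;x'\mid N,Y,T)=0$. Therefore
$$R\le H(N\mid Y,T)+I(A,c;x'\mid N,Y,T)\le H(N)+I(A;x'\mid\mathcal C).$$
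A nonnegative integer variable with mean at most $m$ has entropy at most $\log(1+m)+m\log(1+1/m)\le2\sqrt m$. Summing over the cells and the four blocks bounds $H(N)$.

Given $(x',\mathcal C)$, the array $x$ is uniform on one $\Gamma$-orbit. Thus $\bar L$ is the density of the law of $A$ given $(x',\mathcal C)$ with respect to the reference law. Since the reference law depends only on $\mathcal C$, we get $I(A;x'\mid\mathcal C)\le\mathbb E\log\bar L$. The second inequality of the lemma is convexity of KL divergence. $\square$

### A.2 Proofs for the Unshuffled Datasets

**Proof of Proposition 4.2.** Two equally likely hypotheses at KL divergence $D$ have Bayes error at least $e^{-D}/4$ (Bretagnolle–Huber), and at least $1/2-\sqrt{D/8}$ (Pinsker). We reveal all other labels and test $Y_1=1$ against $Y_1=-1$.

*Claim (i).* Reveal $x$ too. The vector $X_1^\circ$ contributes $2\|\mu\|^2$ to $D$. By (1) and (2), the edges at node 1 contribute at most $Cd\theta^2=C\lambda^2$, with $C$ absolute.

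*Claim (ii).* For $\mu=0$ the same calculation applies. Otherwise $k\to\infty$. With $X_1$ held fixed, flipping $Y_1$ replaces $x_1$ by $x_1+2\mu$. Put
$$\psi(v)=\big|\|v+2\mu\|-\|v\|\big|\le\min\Big(2\|\mu\|,\ \frac{4|\mu\cdot v|+4\|\mu\|^2}{\|v\|}\Big).$$
The logarithms of $r_{1j}$ and $r_{j1}$ change by at most $C|\theta|+|\tau|(\psi(x_1-x_j)+\psi(x_1))$. Both $\psi$ terms are bounded and have fourth moment $O(k^{-2})$. By (1), (2) and Cauchy–Schwarz, $D\le C(1+d/k)$.

*Claim (iii).* Let $m(x)=\int z\,w(x,z)\gamma(dz)$. Given $(x_i,Y_i)$, the vector $(AX)_i/d$ has mean $(1-1/n)(m(x_i)+\theta Y_i\mu)$ and variance $O(1/d)$. Output the sign $y$ minimizing $\|(AX)_i/d-m(X_i-y\mu)\|$. This is correct whp provided that $m(x)\ne m(x\pm2\mu)$ for almost every $x$.

For $k=1$ and $x\ne\tilde x$, the ratio $w(\tilde x,z)/w(x,z)$ is monotone and nonconstant in $z$, so $m$ is injective. For $k\ge2$, rotational symmetry makes $m(x)$ parallel to $x$. Pairing $z$ with its reflection in $x^\perp$ shows that $x\cdot m(x)$ has the sign of $\tau$ for $x\ne0$. So equality forces $x$ to be parallel to $\mu$, which has probability zero. $\square$

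### A.3 From the Permutation to the Labels

**Lemma A.1.** *Suppose that $\mu\ne0$ or $\lambda\ne0$. If a map $\hat\pi$ computed from the shuffled dataset agrees with $\pi$ on all but $o(n)$ nodes whp, then $\mathcal B_{\rm shuf}\to0$.*

*Proof.* We first construct scores $s_i$ for the test nodes. They are functions of the original dataset and satisfy $\mathbb Es_i^2\le C$. Their means $\bar s_\pm$ over the two test blocks $B_\pm$ satisfy $\bar s_+-\bar s_-\to2\beta$ in probability, for some $\beta>0$.

If $\mu\ne0$, take $s_i=\mu\cdot X_i$ and $\beta=\|\mu\|^2$. Otherwise take $s_i=\lambda d^{-1/2}\sum_{j\in T}A_{ij}Y_j$. Then
$$\frac{s_i}\lambda=\frac{\lambda Y_i}n\sum_{j\in T}w_{ij}+\frac{\sqrt d}n\sum_{j\in T}Y_jw_{ij}+\frac1{\sqrt d}\sum_{j\in T}(A_{ij}-r_{ij})Y_j.$$
Each term has bounded second moment, by (1) and $d\le n$.

Condition on $T$ and the test labels, with all blocks of linear size. We have $\bar s_+-\bar s_-=\sum_{i\notin T}\nu_is_i$, where $\nu_i=Y_i/|B_{Y_i}|$. Sum each of the three terms against $\nu$.

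- The first sum has mean $2\lambda|T|/n$ and variance $O(1/n)$.
- The second is centered, with variance $dn^{-2}\sum_{j\in T}\mathbb E(\sum_i\nu_iw_{ij})^2=O(1/n)$. Here we used that $\sum_i\nu_i=0$ and that the $w_{ij}$ are i.i.d. given $x_j$.
- The third is centered, with variance $O(1/n)$.

So $\beta=\lambda^2\rho$ works.

Let $\bar s$ be the mean score over all test nodes. Then $\bar s_\pm-\bar s\to\pm\beta$ in probability. For fixed $m$, set
$$\hat Y_i=\operatorname{sign}\Big(\frac1m\sum_{l=1}^ms_{\pi^l(i)}-\bar s\Big).$$
Given the original dataset and $Y$, the nodes $\pi(i),\dots,\pi^m(i)$ are within total variation $O(m^2/n)$ of an i.i.d. uniform sample from the block of $i$. By Chebyshev's inequality, the error probability is at most $C/m+o(1)$.

This rule is computable from $\pi$ and the shuffled dataset. Indeed, in the first case $s_{\pi(j)}=\mu\cdot X'_j$, and in the second the scores are observed. Since $\pi$ is a bijection, substituting $\hat\pi$ changes at most $m\cdot o(n)$ outputs whp. Finally, $m$ is arbitrary. $\square$

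It remains, in each regime, to prove $R=o(n)$ below the threshold and to construct $\hat\pi$ above it. The other claims of Theorem 4.1(i) then follow from Lemma 3.2 and Proposition 4.2(i). For $\lambda=0$, note that $\mathcal B_{\rm res}=\Phi(-\|\mu\|)$ for every $\rho$, and that $\operatorname{sign}(\mu\cdot X_i')$ has this error.

### A.4 Proof of Theorem 4.1 in Fixed Dimension

**Below the threshold.** Let $\kappa=d^{k/2}/n\to0$. Apply Lemma 3.3 to the grid of cubes of side $\varepsilon=n^{-1/k}\kappa^{-1/(2k)}$. Note that $d\varepsilon^2=\kappa^{1/k}$, so $\varepsilon\to0$. Define $q_{ij}$ as $r_{ij}$ with $x_i,x_j$ replaced by the centers of their cubes.

Then $|\log(r_{ij}/q_{ij})|\le C\varepsilon$, so (1) and (2) give $\mathbb E\log L_{\rm id}\le Cnd\varepsilon^2$. Also $\sum_D\sqrt{\gamma(D)}\le C\varepsilon^{-k/2}$. Hence
$$R\le Cn(\kappa^{1/4}+\kappa^{1/k})=o(n).$$

**Above the threshold.** Since $d\le n$, we have $k\ge3$. Put $w_1=w$ and $w_{l+1}(a,x)=\int w_l(a,z)w(z,x)\gamma(dz)$. For *anchors* $\mathbf a=(a_1,\dots,a_k)\in(\mathbb R^k)^k$, define
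$$\Psi_{\mathbf a}(x)=\Big(\int w(z,x)\gamma(dz),\ w_k(a_1,x),\dots,w_k(a_k,x)\Big).$$
We show that this map separates nearby points and can be estimated from the graph.

**Lemma A.2.** *Let the anchors be linearly independent, and let $\mathcal K\subset\mathbb R^k\setminus\{0\}$ be compact. There is $C=C(\mathbf a,\mathcal K)$ such that, for all $p\in\mathbb R^{k+1}$ and $\varepsilon>0$,*
$$\gamma\{x\in\mathcal K:\|\Psi_{\mathbf a}(x)-p\|\le\varepsilon\}\le C\varepsilon^k.$$

*Proof.* Let $f=\varphi/Z$. The triangle inequality gives $w_l(a,z)\le Ce^{|\tau|\|z\|}$ and $1/Z(z)\le Ce^{|\tau|\|z\|}$. The coordinates of $\Psi_{\mathbf a}$ are the convolutions of $K$ with $f$ and with $w_{k-1}(a_l,\cdot)f$. By dominated convergence they are $C^1$, and we may differentiate under the integral using
$$\partial_vK(x-z)=\tau K(x-z)\frac{(z-x)\cdot v}{\|z-x\|}.\tag3$$
We claim that the derivative of $\Psi_{\mathbf a}$ is injective at every $x\ne0$.

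*Radial direction.* We have $1/f(z)=\int K(u)e^{-\|u\|^2/2}\cosh(z\cdot u)\,du$. So $f$ is radial and strictly decreasing in $\|z\|$. Take $v=x/\|x\|$ in (3), and pair each $z$ with its reflection in the hyperplane $x+v^\perp$. The point with $(z-x)\cdot v>0$ has the smaller value of $f$. Thus the first coordinate has nonzero radial derivative. It is a radial function, so its gradient is a nonzero multiple of $x$.

*Tangential directions.* Let $v\perp x$ be a unit vector, and let $z^*$ be the reflection of $z$ in $v^\perp$. Put $w_l^-(a,z)=w_l(a,z)-w_l(a,z^*)$. For $z\cdot v>0$, the sign of $w_1^-(a,z)$ is that of $\tau\,(a\cdot v)$. Reflection invariance gives
$$w_{l+1}^-(a,z)=\int_{u\cdot v>0}w_l^-(a,u)\,w_1^-(u,z)\,\gamma(du).$$
By induction, $w_l^-(a,z)$ has the sign of $\tau^l(a\cdot v)$ for $z\cdot v>0$. By (3),
$$\partial_vw_k(a,x)=\tau\int_{z\cdot v>0}w_{k-1}^-(a,z)f(z)K(x-z)\frac{z\cdot v}{\|z-x\|}\,dz,$$
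which vanishes only if $a\cdot v=0$.

A vector in the kernel of the derivative is therefore orthogonal to $x$, and then to every anchor. So it is zero. By compactness, finitely many balls cover $\mathcal K$, on each of which $\|\Psi_{\mathbf a}(x)-\Psi_{\mathbf a}(\tilde x)\|\ge\|x-\tilde x\|/C$. The set in the lemma meets each ball in a set of diameter $O(\varepsilon)$. $\square$

Let $\mathbf a^*=(x_1,\dots,x_k)$, which is almost surely linearly independent. For $i>k$, define a *signature* $S_i\in\mathbb R^{k+1}$ from the graph alone. Its first coordinate is $d^{-1}\sum_jA_{ji}$. The coordinate for anchor $l\le k$ is $nd^{-k}$ times the number of directed self-avoiding paths of length $k$ from $l$ to $i$, counted with multiplicity.

**Lemma A.3.** $\mathbb E\|S_i-\Psi_{\mathbf a^*}(x_i)\|^2\le C/d$.

*Proof.* Given $(x_i,Y_i)$, the first coordinate is a sum of i.i.d. terms, and its bound follows from (1).

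For a path coordinate, condition on the features and classes of $l$ and $i$. The mean is $(1+O(1/n))(1+\theta^kY_lY_i)w_k(x_l,x_i)$, so the expected squared bias is $O(1/d)$. Paths with disjoint interiors are conditionally independent.

There are $O(n^{2k-2-s})$ pairs of paths that share $s\ge1$ interior nodes. If such a pair shares $e$ directed edges, the product of its two path counts has mean $O((d/n)^{2k-e})$, by (1), Hölder's inequality and $d\le n$. These pairs contribute $O(n^{e-s}d^{-e})$ to the expected conditional variance.

For distinct paths, the shared edges form a forest on $s+2$ nodes that does not connect $l$ to $i$. So $e\le s$, and the contribution is $O(d^{-s})$. Identical paths contribute $O(n/d^k)=O(1/d)$. $\square$

*The decoder.* Choose $\varepsilon$ with $d^{-1/2}\ll\varepsilon\ll n^{-1/k}$. Let $\mathcal X=\{X_j'\pm\mu:j\le n\}$, which contains every $x_i$. For each $\mathbf a\in\mathcal X^k$, form a bipartite graph that joins node $i>k$ to row $j$ if
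$$\min_\pm\|S_i-\Psi_{\mathbf a}(X'_j\pm\mu)\|\le\varepsilon.$$
Take a largest matching among all these graphs. Set $\hat\pi(j)=i$ on its pairs, and define $\hat\pi$ arbitrarily elsewhere.

Call $i$ *accurate* if $\|S_i-\Psi_{\mathbf a^*}(x_i)\|\le\varepsilon$. By Lemma A.3, all but $o(n)$ nodes are accurate whp. The graph for $\mathbf a^*$ joins each accurate $i$ to $\pi^{-1}(i)$, so the selected matching has size $n-o(n)$. We show that few of its pairs are false.

Condition on $\mathbf a^*$. Fix $\eta>0$ and a compact $\mathcal K\not\ni0$ with $\gamma(\mathcal K)>1-\eta$. Every $\mathbf a\in\mathcal X^k$ has the form $(x_{j_l}+s_l\mu)_{l\le k}$ with $s_l\in\{0,\pm2\}$. Fix one of these $(3n)^k$ choices of indices and shifts, and condition on the $x_{j_l}$. Call an ordered pair $(i,i')$ of distinct remaining nodes a *collision* if
$$x_i\in\mathcal K,\qquad\min_{s\in\{0,\pm2\}}\|\Psi_{\mathbf a^*}(x_i)-\Psi_{\mathbf a}(x_{i'}+s\mu)\|\le2\varepsilon.\tag4$$
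By Lemma A.2, this has probability at most $C\varepsilon^k$, where $C=C(\mathbf a^*,\mathcal K)$ does not depend on $\mathbf a$. Disjoint pairs are independent. So $m=\lceil\eta n\rceil$ disjoint collisions exist with probability at most $(Cn^2\varepsilon^k)^m/m!$. This is below $e^{-n}$ for large $n$, because $n\varepsilon^k\to0$. By a union bound, whp no choice has $m$ disjoint collisions.

Now let $i$ be accurate, with $x_i\in\mathcal K$, and matched to a row $j$ with $i'=\pi(j)\ne i$. Then $(i,i')$ satisfies (4). These pairs form a loopless directed graph with in- and out-degrees at most one. After discarding the at most $4k$ pairs that meet conditioned nodes, at least a third of the rest can be chosen disjoint.

Hence the matching has at most $4\eta n+o(n)$ false pairs whp. Dominated convergence removes the conditioning on $\mathbf a^*$. Since $\eta$ is arbitrary, Lemma A.1 applies. $\square$

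### A.5 Proof of Theorem 4.1 in High Dimension

Put $t=\tau/\sqrt2$, so that the threshold is $dt^2/2=\log n$. Deleting edges independently lowers $d$, preserves $\theta$, and cannot increase $R$. Both to bound $R$ and to construct $\hat\pi$, we may therefore assume
$$dt^2/2=(1\mp\varepsilon)\log n$$
for a fixed $\varepsilon\in(0,1)$, with the minus sign below the threshold. We use only $|\theta|\le1/2$. Fix $\eta>0$ small in terms of $\varepsilon$.

**Step 1: The kernel.** Write
$$\xi_i=\|x_i\|-\sqrt k,\qquad u_i=x_i/\|x_i\|,\qquad G_{ij}=\sqrt k\,u_i\cdot u_j,\qquad g_{ij}=tG_{ij}-t^2/2.$$
The directions $u_i$ are uniform and independent of the radii. We have $\mathbb P(|\xi_i|>1+s)\le2e^{-s^2/2}$ and $\mathbb P(|G_{ij}|>s)\le2e^{-s^2/2}$.

Let $b=10\sqrt{\log n}$. When $|\xi_i|,|\xi_j|,|G_{ij}|\le b$, we have $\|x_i-x_j\|^2=2k+2\sqrt k(\xi_i+\xi_j-G_{ij})+O(b^2)$. Hence
$$\|x_i-x_j\|=\sqrt{2k}+\frac{\xi_i+\xi_j-G_{ij}}{\sqrt2}+O\Big(\frac{b^2}{\sqrt k}\Big).\tag5$$

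To compute $Z(x_i)$, integrate over $x_j$. The excluded values contribute a relative error $n^{-\Omega(1)}$, by (1), the tail bounds and Cauchy–Schwarz. The moments $\mathbb EG_{ij}^{2m}=(2m-1)!!\prod_{l<m}k/(k+2l)$ give $\mathbb Ee^{tG_{ij}}=e^{t^2/2}(1+O(1/k))$. Under the conditions of (5), we obtain
$$\log w_{ij}=\log\omega(\xi_j)+g_{ij}+O(n^{-\Omega(1)}),\qquad\omega(\xi)=e^{-t\xi}/\mathbb Ee^{-t\xi_1}.$$

Take the cells $c_j=\lfloor\xi_j\log^2n\rfloor$. Put $\omega_j=\omega(c_j/\log^2n)$ and $q_{ij}=(d/n)(1+\theta Y_iY_j)\omega_j$. Under the same conditions,
$$\log(r_{ij}/q_{ij})=g_{ij}+O(\log^{-2}n).\tag6$$
Cauchy–Schwarz with weights $1+(c/\log^2n)^2$ shows that the histogram term in Lemma 3.3 is $O(\sqrt n\log n)$.

**Step 2: A typical event.** For an unordered pair $e=\{i,j\}$, put $A_e=A_{ij}+A_{ji}$. Let $d_i$ be the out-degree of $i$. Let $\Delta=e^{Cb}=n^{o(1)}$, with $C$ large. Define $\mathcal G$ by the following conditions.

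1. All $|\xi_i|\le b$, all $|G_{ij}|\le b$ for $i\ne j$, and all $|\mu\cdot x_i|\le b\|\mu\|$.
2. $|\sum_{i\ne j}(r_{ij}-q_{ij})|\le n/\sqrt{\log n}$.
3. All total degrees and all $\omega_j$ are at most $\Delta$, and at most $\sqrt n$ pairs have $A_e\ge2$.
4. $\sum_i(|d_i-d|-\eta d)_+\le n/\log n$.

We check that $\mathbb P(\mathcal G^c)\le n^{-\Omega(1)}$. Condition 1 is a union bound. The sum in condition 2 has mean $O(n/\log n)$ and variance $O(d^2n)$. Under condition 1, all rates are at most $e^{O(b)}/n$. Poisson tails then bound the degrees, and the expected number of pairs with $A_e\ge2$ is $n^{o(1)}$. Finally, $\sum_jr_{ij}$ has mean $d(1-1/n)$ and variance $O(d^2/n)$. Since $d\asymp\log n$, Poisson tails and Cauchy–Schwarz give $\mathbb E(|d_i-d|-\eta d)_+\le n^{-\Omega(1)}$. Markov's inequality gives condition 4.

For a set $S$ of pairs, put $A(S)=\sum_{e\in S}A_e$ and $\ell(S)=\sum_{e\in S}A_eg_e$. For a node set $F$, let $E_F$ be the pairs inside $F$, and $E_F^c$ all other pairs. For a permutation $\sigma$ with fixed-point set $F$, put
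$$\ell_\sigma=\sum_eA_eg_{\sigma e}=\ell(E_F)+\ell'_\sigma,\qquad\ell'_\sigma=\sum_{e\in E_F^c}A_eg_{\sigma e}.$$
On $\mathcal G$ there are $O(n\log n)$ edges. So (6) and condition 2 give, uniformly over $\sigma\in\Gamma$,
$$\log L_\sigma=\ell_\sigma+o(n).\tag7$$

**Step 3: Exponential moments.**

**Lemma A.4.** *Uniformly over sets $S$ of pairs, $s\in[-1,1]$, and all permutations $\sigma$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{s\ell(S)-s(1+s)t^2A(S)/2}\mid\mathcal C\big]\le e^{o(n)},\qquad\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\ell'_\sigma}\mid\mathcal C\big]\le e^{o(n)}.$$

*Proof.* Consider weights $m_e$ with $\sum_{e\ni i}|m_e|\le2\Delta$ for every $i$. Let $M$ be the symmetric matrix with zero diagonal and $M_{ij}=tm_{ij}\sqrt k/(\mathbb E\|x_1\|)^2$. Since $k-1\le(\mathbb E\|x_1\|)^2\le k$, we have $\|M\|_{\rm op}=O(\Delta/\sqrt k)$. Jensen's inequality over the radii gives
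$$\mathbb Ee^{t\sum_em_eG_e}\le\mathbb Ee^{\sum_{i<j}M_{ij}x_i\cdot x_j}=\det(I-M)^{-k/2}.$$
Now use $\operatorname{tr}M=0$ and $-\log(1-z)\le z+z^2/2+|z|^3$ for $|z|\le1/2$. Since $n\Delta^3/\sqrt k=o(n)$,
$$\log\mathbb Ee^{\sum_em_eg_e}\le\frac{t^2}2\sum_e(m_e^2-m_e)+o(n).\tag8$$

Let $\mathbb Q$ be the model with rates $q_{ij}$ in place of $r_{ij}$. Under $\mathbb Q$, the directions are independent of $(A,\mathcal C)$. By (7), $d\mathbb P/d\mathbb Q=e^{\ell_{\rm id}+o(n)}$ on $\mathcal G$. Change measure to $\mathbb Q$, and then keep only condition 3, which depends on $(A,\mathcal C)$ alone. Apply (8) given $(A,\mathcal C)$. Terms that involve a pair with $A_e\ge2$ contribute $O(\sqrt n\Delta^2)=o(n)$.

For the first bound, take $m_e=A_e(1+s\mathbf 1_{e\in S})$. If $A_e\le1$, then $m_e^2-m_e=s(1+s)A_e\mathbf 1_{e\in S}$, as required.

For the second, $E_F^c$ is $\sigma$-invariant, so take $m_e=A_e+A_{\sigma^{-1}e}\mathbf 1_{e\in E_F^c}$. The resulting bound is $e^{o(n)}\mathbb E_{\mathbb Q}[e^{t^2J}\mid\mathcal C]$, where
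$$J=\sum_{e\in E_F^c}\mathbf 1\{A_e\ge1,\ A_{\sigma e}\ge1\}.$$
We may assume that all $\omega_j\le\Delta$. The events $\{A_e\ge1\}$ are then independent under $\mathbb Q$ given $\mathcal C$, with probabilities at most $p=n^{-1+o(1)}$.

Split $E_F^c$ into four groups. The first consists of the pairs with $\sigma e=e$. These are transpositions of $\sigma$, so there are at most $n$. Three-coloring the other orbits gives three groups, within each of which the sets $\{e,\sigma e\}$ are disjoint. Hölder's inequality and independence within each group yield
$$\mathbb E_{\mathbb Q}[e^{t^2J}\mid\mathcal C]\le\exp\big(e^{4t^2}(np+n^2p^2)\big)=e^{o(n)}.\qquad\square$$

**Step 4: Below the threshold.** Let $p_F$ be the fraction of $\Gamma$ with fixed-point set $F$. Let $\Lambda_F$ be the average of $e^{\ell'_\sigma}$ over these permutations, or zero if there are none. By (7), on $\mathcal G$,
$$\bar L\le e^{o(n)}\sum_Fp_F\,e^{\ell(E_F)}\Lambda_F.$$

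On $\mathcal G$, the group $\Gamma$ has at most $\log^3n$ orbits on the nodes. Orbits smaller than $n^{1-\eta}$ thus contain $o(n/\log n)$ nodes in total. A uniform permutation of $m$ points fixes $f$ specified points with probability at most $(e/m)^f$. Hence
$$p_F\le e^{o(n)}(en^{\eta-1})^{|F|}.$$

Fix $\delta>0$. Apply Markov's inequality to both parts of Lemma A.4, with $S=E_F$ and $s=\eta$, at level $e^{\delta n}n^{\eta^2|F|}$. We have $\sum_Fn^{-\eta^2|F|}=(1+n^{-\eta^2})^n=e^{o(n)}$. So on $\mathcal G$, outside an event of probability $e^{-\delta n+o(n)}$, every $F$ satisfies
$$\Lambda_F\le e^{\delta n}n^{\eta^2|F|},\qquad\ell(E_F)\le(1+\eta)\frac{t^2}2A(E_F)+\eta|F|\log n+\frac{\delta n}\eta.$$
Condition 4 gives $A(E_F)\le\sum_{i\in F}d_i\le(1+\eta)d|F|+o(n)$. In the resulting bound on $\log(p_Fe^{\ell(E_F)}\Lambda_F)$, the coefficient of $|F|\log n$ is
$$(\eta-1)+(1+\eta)^2(1-\varepsilon)+\eta+\eta^2+o(1)\le-\varepsilon/2.$$
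Summing over $F$ gives $\log\bar L\le\delta(1+1/\eta)n+o(n)$ with probability $1-n^{-\Omega(1)}$.

On the exceptional event, use the bound
$$\log\bar L\le\Big(\sum_{i\ne j}A_{ij}\Big)\max_{i\ne j}\big(\log(w_{ij}/\omega_j)\big)_++\sum_{i\ne j}q_{ij}.$$
Since $\mathbb E[w_{ij}/\omega_j]\le C$, the maximum has $L^4$ norm $O(\log n)$. By (1), the right side has $L^2$ norm $O(n\log^2n)$. By Cauchy–Schwarz, the exceptional event contributes at most $o(n)$ to $\mathbb E\log\bar L$. Since $\delta$ is arbitrary, Lemma 3.3 gives $R=o(n)$.

**Step 5: Above the threshold.** Let $\hat\pi$ be a permutation maximizing
$$\tau\sum_{j\ne l}A_{\hat\pi(j)\hat\pi(l)}\,X'_j\cdot X'_l.$$
On $\mathcal G$, we have $X_i\cdot X_j/\sqrt k=G_{ij}+O(b^2/\sqrt k)$. Thus $\hat\sigma=\pi\circ\hat\pi^{-1}$ satisfies $\ell_{\hat\sigma}\ge\ell_{\rm id}-o(n)$. If $\hat F$ is its fixed-point set, this says
$$\ell'_{\hat\sigma}\ge\ell(E_{\hat F}^c)-o(n).\tag9$$

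At most $n^m$ permutations move exactly $m$ nodes. By the second part of Lemma A.4 and a union bound, whp every $\sigma$ that moves $m$ nodes satisfies
$$\ell'_\sigma\le m\log n+n.$$
Next, apply the first part with $s=-\eta$, at level $e^n$, to the $2^n$ sets $E_F^c$. Condition 4 gives $A(E_F^c)\ge\sum_{i\notin F}d_i\ge(1-\eta)d(n-|F|)-o(n)$. So whp every $F$ satisfies
$$\ell(E_F^c)\ge(1-\eta)\frac{t^2}2A(E_F^c)-\frac n\eta\ge(1-\eta)^2(1+\varepsilon)(n-|F|)\log n-O(n).$$

Since $(1-\eta)^2(1+\varepsilon)>1$, inequality (9) forces $n-|\hat F|=O(n/\log n)$. Thus $\hat\pi$ agrees with $\pi$ on all but $o(n)$ nodes whp, and Lemma A.1 completes the proof. $\square$
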